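# On Minimization by a Fixed Formula

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether every smooth strongly convex function on $E_n$ can be minimized by iterating one *formula*: a continuous rule that examines the function at a bounded number of points and keeps nothing but the new iterate. Three negative results are proved.

First, a formula that commutes with cyclic relabeling of the variables, whatever derivatives it uses, has a cycle or an unbounded sequence of iterates on some strongly convex polynomial. For $n=1$ the symmetry condition is void.

Second, suppose that a formula uses only $f$ and $\nabla f$ and that its trial points differ from the current point. Then it is unstable or fails to converge on $\sqrt{\delta^2+\|x\|^2}+\frac12\|x\|^2$ for every small $\delta$. This needs no symmetry and remains true if a compact memory is allowed.

Third, a smooth algebraic formula with such trial points, which contracts near the minimizer of some multiple of $\|x\|^2$, fails on an open set of polynomials and starting points. Here we assume that $n=1$, or that the formula is of first order and orthogonally invariant.

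One unbounded real variable of memory removes the obstruction. We give a rational iteration with no tests, searches or problem constants, using $n+1$ gradients per step. It converges globally and superlinearly for every convex $C^1$ function that is $C^2$, with positive definite Hessian, near its minimizer.

---

Goldstein and Price [1] minimize a function of $n$ variables with Hessian bounded below, globally and superlinearly, using only $f$ and $\nabla f$ and no constants belonging to $f$. They describe their algorithm as purely algebraic, and it needs no minimization along a line. It does contain tests and a search for the step length, and the length of that search is not bounded in advance. This note concerns the question of whether these can be removed as well.

Smale [2] asked a similar question about the zeros of complex polynomials. McMullen [3] proved that in degree four or more no complex rational iteration converges for an open dense set of polynomials and starting points. That obstruction is complex analytic, and Shub and Smale [4] showed that it disappears when conjugation is allowed. Wasilkowski [5] proved that no stationary iteration using linear information converges globally for all complex analytic functions with simple zeros. These results do not apply to real convex functions, which have one solution and a downhill direction at every other point.

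For convex minimization there are lower bounds on the rates of stationary linear iterations [6], and cycles have been found for particular methods [7, 8]. Convergent methods with neither searches nor constants are also known [9, 10], and they carry a step length from one iteration to the next. We know of no earlier theorem showing that something must be carried.

Write $[u,v]$ for the inner product of $E_n$ and $H(x)$ for the Hessian of $f$. Let $\mathcal F$ be the class of $C^\infty$ functions on $E_n$ for which $H(x)\ge\omega I$ everywhere, with some $\omega>0$ depending on $f$. The minimizer is denoted by $z$. Fix $r\ge1$, and let the *jet* $J(y)$ be the list of the value and the derivatives of $f$ at $y$ up to order $r$.

A *formula of order $r$* consists of functions $Y_1,\dots,Y_{m+1}$ with values in $E_n$. From a point $x\ne z$ it computes

$$y_0=x,\qquad y_j=Y_j\big(x,J(y_0),\dots,J(y_{j-1})\big),\qquad \Phi_f(x)=y_{m+1}.$$

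The points $y_1,\dots,y_m$ are its *trial points*. We require the following.

(a) Each $Y_j$ is defined and continuous on the set of arguments that occur for $f\in\mathcal F$ and $x\neq z$.

(b) For each $f\in\mathcal F$, we have $\Phi_f(x)\ne x$ when $x\ne z$, and $\Phi_f(x)\to z$ as $x\to z$.

We put $\Phi_f(z)=z$, and the iteration is $x^{k+1}=\Phi_f(x^k)$. A formula may use difference quotients, matrix inverses, roots, maxima and minima, and any fixed number of interpolation steps. It need not decrease $f$.

A formula *commutes* with an orthogonal matrix $U$ if $\Phi_{f\circ U}(x)=U^{-1}\Phi_f(Ux)$ for all $f$ and $x$. We call a formula

- *cyclic* if it commutes with the cyclic shift of the coordinates, as every formula does when $n=1$;
- *isotropic* if it commutes with every orthogonal matrix;
- *proper* if its trial points differ from $x$ whenever $x\neq z$;
- *algebraic* if each $Y_j$ is the restriction of a $C^1$ semialgebraic function on an open set, for instance a rational function whose denominator does not vanish on the arguments that occur.

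In a formula *with memory* $M$, where $M$ is a metric space, each $Y_j$ has a further argument $\mu\in M$. After each step $\mu$ is replaced by a continuous function of the arguments of $Y_{m+1}$. Continuity is then meant jointly, and (b) and properness refer to every $\mu$. A formula has no memory unless this is stated.

The minimizer is *stable* if for each neighborhood $V$ of $z$ there is a neighborhood $V'$ such that every sequence started in $V'$, with any initial memory, remains in $V$.

**Theorem 1.**

*1) For every cyclic formula, of any order, there are a polynomial $f\in\mathcal F$ and a point $x^0$ such that $\{x^k\}$ has period two or is unbounded.*

*2) Let a proper formula of order one, without memory or with compact memory, be applied to*

$$f_\delta(x)=\sqrt{\delta^2+\|x\|^2}+\tfrac12\|x\|^2 .$$

*For all sufficiently small $\delta>0$ the following holds. Either the minimizer $0$ is unstable, or, for each initial memory, every continuous path from $0$ to the sphere $\|x\|=\delta$ contains a point whose iterates stay bounded away from $0$. If $n$ is odd and there is no memory, then in both cases some sequence of iterates fails to converge to $0$.*

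*3) Let a formula be proper and algebraic. Assume that $n=1$, or that the formula is isotropic and of order one. Assume also that for some $\lambda>0$ the function $f=\frac\lambda2\|x\|^2$ gives $\|\Phi_f(x)\|<\|x\|$ for all small $x\ne0$. Then for some $d$ there are a nonempty open set of polynomials of degree at most $d$, contained in $\mathcal F$, and a nonempty open set of starting points, such that for all these polynomials and points the iterates fail to converge to the minimizer.*

If one unbounded number may be remembered, a rational rule suffices. Let $I_j$ be the $j^{th}$ column of the identity matrix. Take any $x^0$ and any $b_0\ge1$, and repeat the following steps with $x=x^k$ and $b=b_k$, as long as $\nabla f(x)\ne0$.

1. Put $g=\nabla f(x)$, $u=[g,g]$ and $v=u/(1+u)$.

2. Form the matrix $Q$ with columns $\big(\nabla f(x+uI_j)-g\big)/u$, and put
$$d=(Q^TQ+uI)^{-1}Q^Tg .$$

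3. Put
$$x^{k+1}=x-\frac{d+bv\,g}{1+b^2u},\qquad b_{k+1}=b+\frac vb .$$

No denominator can vanish. The matrix $Q$ is that of [1] with a different increment, and $d$ is the Levenberg–Marquardt step with the parameter of [11]. The recursion for $b$ is a bounded version of the one in [10].

**Theorem 2.** *Let $f$ be convex and $C^1$ on $E_n$ with minimizer $z$. Assume that $f$ is $C^2$ near $z$ and that $H(z)$ is positive definite. Unless the algorithm reaches $z$ in finitely many steps,*

*1) $\{x^k\}$ converges to $z$,*

*2) $\{b_k\}$ is bounded, and*

*3) $\|x^{k+1}-z\|=o(\|x^k-z\|)$. If $H$ is Lipschitz near $z$, then $\|x^{k+1}-z\|=O(\|x^k-z\|^2)$.*

The reason for Theorem 1 is that finitely many jets cannot tell a formula how close it is to a sharp minimum. It must then take a step far longer than its distance from $z$. Very near $z$ its steps are short, and continuity forces a failure somewhere in between.

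Three lemmas come first. We choose the function after seeing the questions put to it, as in [12]. Part (i) of Lemma 1 is a form of convex interpolation; compare [13].

**Lemma 1.** *(i) Let jets be prescribed at distinct points $p_1,\dots,p_k$, with values $f_i$ and gradients $g_i$. Assume that*

$$f_j>f_i+[g_i,p_j-p_i]\qquad(i\ne j),$$

*and, if $r\ge2$, that the prescribed Hessians are positive definite. Then some $f\in\mathcal F$ has these jets.*

*(ii) Every $f\in\mathcal F$ is a limit, in $C^r$ on compact sets, of polynomials in $\mathcal F$. Each of these may be taken to be an interior point of $\mathcal F$ in the space of polynomials of at most its degree. If $f$ is invariant under the cyclic shift, they may be taken invariant.*

**Proof.** (i) By a *smooth maximum* we mean the convolution of $\max(t_1,\dots,t_k)$ with an even nonnegative mollifier of sufficiently small support. It is smooth, convex and nondecreasing in each argument, and it commutes with adding a common term to all arguments. It equals the maximum wherever one argument exceeds the others by a small prescribed margin.

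If $r=1$, prescribe the Hessian $I$ as well. Let $T_i$ be the Taylor polynomial of the $i^{th}$ jet. Choose $\omega>0$ less than all eigenvalues of the prescribed Hessians, and so small that

$$q_i(x)=f_i+[g_i,x-p_i]+\tfrac\omega2\|x-p_i\|^2$$

satisfies $q_i(p_j)<f_j$ for $j\ne i$. On a small ball of radius $\eta$ about $p_i$, the function $T_i-q_i$ is convex and lies between $0$ and $C\eta^2$, where $C>0$ is independent of $\eta$.

Inside this ball let $u_i$ be a smooth maximum of $T_i-q_i$ and $4C\eta\|x-p_i\|-2C\eta^2$. Outside it let $u_i$ equal the second function. The first function is the larger near the center, and the second near the boundary. Thus $u_i$ is smooth and convex, and $q_i+u_i=T_i$ near $p_i$. For small $\eta$ we still have $(q_i+u_i)(p_j)<f_j$ when $j\neq i$.

A smooth maximum $f$ of the functions $q_i+u_i$ therefore equals $T_i$ near each $p_i$. Also $f-\frac\omega2\|x\|^2$ is convex.

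(ii) Approximate $f$ in $C^{r+2}$ on the ball $\|x\|\le 2R$ by a polynomial $P$ whose Hessian there is at least $\frac\omega2I$. If $f$ is invariant, average $P$ over the shifts. Add the convex polynomial $(\|x\|^2/2R^2)^k$. As $k\to\infty$ this term tends to $0$ in $C^r$ on $\|x\|\le R$, and its Hessian is at least

$$kR^{-2}\big(\|x\|^2/2R^2\big)^{k-1}I .$$

For large $k$, half of this bound exceeds the norm of the Hessian of $P$ throughout $\|x\|\ge2R$. The sum then has degree $2k$ and Hessian at least $c(1+\|x\|)^{2k-2}I$ on $E_n$, for some $c>0$. A bound of this kind survives small changes in the coefficients. Now let $R\to\infty$ and let the errors tend to zero. ∎

We shall use the following consequence of (a). If $f_k\to f$ in $C^r$ on compact sets, all these functions being in $\mathcal F$, then $\Phi_{f_k}\to\Phi_f$ uniformly on compact sets not containing the minimizer of $f$.

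By a *corner* we mean a triple $(F,p,J_0)$ of the following kind. The function $F$ is strongly convex on $E_n$ and $C^\infty$ except at $p$. The jet $J_0$ has value $F(p)$, its gradient is a nonzero subgradient of $F$ at $p$, and its Hessian, if $r\ge2$, is positive definite.

The *run* of a formula at a corner is one step from $x=p$, in which the formula is given $J_0$ whenever it examines $p$ and the jet of $F$ at any other point. By strong convexity, the answers given up to any stage satisfy Lemma 1(i). They are therefore the jets of a member of $\mathcal F$ that is not minimized at $p$. It follows by induction that the run is defined. By (b) its result differs from $p$. If the formula is proper, so does every trial point.

**Lemma 2.** *Let the formula be proper and let $(F,p,J_0)$ be a corner. Suppose that $f_k\in\mathcal F$ and $f_k\to F$ in $C^r$ on compact subsets of $E_n\setminus\{p\}$. Suppose that $x_k\to p$ and that the jet of $f_k$ at $x_k$ tends to $J_0$. If there is a memory, suppose that its values $\mu_k$ converge. Then $\Phi_{f_k}(x_k)$ converges to a point different from $p$.*

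**Proof.** Compare the step for $f_k$ with the run at the corner, taken with the limiting memory. The first jets converge by hypothesis. If the jets at $y_0,\dots,y_{j-1}$ converge to those of the run, then by (a) the point $y_j$ converges to the corresponding point of the run. For $j\le m$ this limit differs from $p$, so the jet at $y_j$ converges too. The case $j=m+1$ is the assertion. ∎

Fix a smooth convex function $\sigma$ with $\sigma(t)=0$ for $t\le1$ and $\sigma(t)=t-2$ for $t\ge3$. Put $\sigma_\delta(t)=\delta\sigma(t/\delta)$. Let $e=(1,\dots,1)/\sqrt n$, and call the line spanned by $e$ the *diagonal*. The next lemma does not assume properness.

**Lemma 3.** *For every formula there are a shift invariant $f\in\mathcal F$ and points $a_-,a_+$ of the diagonal, with $z$ strictly between them, such that*

$$\|\Phi_f(a_\pm)-a_\pm\|>\|a_+-a_-\| .$$

**Proof.** Choose a norm $N$ whose unit ball is a smooth body of revolution about the diagonal, with boundary passing through $\pm e$ and flat near these points. Then $N$ is shift invariant and smooth except at $0$, and $N(x)=\pm[e,x]$ in a cone about $\pm e$. In particular $\pm e$ are subgradients of $N$ at $0$. For $n=1$ take $N(x)=|x|$.

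Consider pairs $(h,p)$ in which $h$ is smooth and shift invariant, $p$ lies on the diagonal, and $\|\nabla h(p)\|<1$. Measure differences of functions by the supremum over $E_n$ of their derivatives of orders $0,\dots,r+2$. Restrict $h$ to a neighborhood of $\frac12\|x\|^2$ so small that $h\in\mathcal F$. Each pair gives two corners, with

$$F(x)=N(x-p)+h(x),\qquad J_0^\pm=\text{the jet at $p$ of }\ \pm[e,x-p]+h(x).$$

Let $y_j^\pm(h,p)$ be the points of the two runs.

We claim that there is a nonempty open set $O$ of pairs on which each $y_j^\pm$ is continuous and is either always equal to $p$ or never equal to $p$. Indeed, $y_1^+$ is continuous. If it is not identically $p$, restrict to the open set where it differs from $p$. In either case the jet supplied at $y_1^+$ is now continuous in $(h,p)$, and hence so is $y_2^+$. Continue in this way through both runs. The results $y^\pm_{m+1}$ never equal $p$.

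Fix $(h,p)\in O$, and let $c$ be the least nonzero distance from $p$ to a point of either run. Put

$$f(x)=\sigma_\delta\big(N(x-p)\big)+2\delta+h(x),\qquad a_\pm=p\pm4\delta e .$$

Then $f$ is a shift invariant member of $\mathcal F$, and $f=F$ wherever $N(x-p)\ge3\delta$. Its minimizer lies on the diagonal, by uniqueness. Its derivative along $e$ at $a_\pm$ is $\pm1+[\nabla h(a_\pm),e]$. So for small $\delta$ the minimizer lies strictly between $a_-$ and $a_+$.

We now identify the step of the formula for $f$ at $a_\pm$ with a run at a nearby corner. Let $\chi$ be a smooth function of $\|x-p\|$, independent of $\delta$, equal to $1$ near $p$ and to $0$ for $\|x-p\|\ge c/4$. Put

$$h_\pm=h+(1-\chi)\big(N(x-p)-N(x-a_\pm)\big)+4\delta\chi .$$

As $\delta\to0$ we have $(h_\pm,a_\pm)\to(h,p)$, so these pairs lie in $O$ for small $\delta$. Take the run of $(h_\pm,a_\pm)$ with the corresponding sign. Each of its points is either $a_\pm$ or at distance more than $c/2$ from $p$, and its result is of the second kind.

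Near points of the second kind,

$$N(x-a_\pm)+h_\pm=N(x-p)+h=f .$$

Near $a_\pm$,

$$\pm[e,x-a_\pm]+h_\pm=\pm[e,x-p]+h=f .$$

Thus all answers in this run are jets of $f$, and its result is $\Phi_f(a_\pm)$. Hence $\|\Phi_f(a_\pm)-a_\pm\|>c/2-4\delta$, which exceeds $8\delta$ for small $\delta$. ∎

**Proof of Theorem 1.**

*Part 1).* The conclusions of Lemma 3 are strict inequalities. By Lemma 1(ii) they hold for a shift invariant polynomial $f\in\mathcal F$. Since the formula is cyclic, $\Phi_f$ maps the diagonal into itself. Identify the diagonal with the real line and call the restriction $\phi$. It is continuous and $z$ is its only fixed point. The argument that follows is of the kind used by Coppel [14].

Suppose that $\phi$ has no point of period two and no unbounded orbit. Then $\phi(t)-t$ and $\phi^2(t)-t$ vanish only at $z$. If either were positive on $(z,\infty)$, an orbit of the corresponding map would increase without bound. The same reasoning applies to the left of $z$. Hence

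$$\phi(t)<t\ \text{ and }\ \phi^2(t)<t\quad(t>z),\qquad\qquad \phi(t)>t\quad(t<z).$$

Lemma 3 now gives $\phi(a_+)<a_-$ and $\phi(a_-)>a_+$. Since $\phi(z)=z$, there is a $t\in(z,a_+)$ with $\phi(t)=a_-$. Then $\phi^2(t)>a_+>t$, a contradiction.

*Part 2).* Write $\Phi$ for the step on $f_\delta$. We claim that for all small $\delta$ and all values of the memory,

$$\|\Phi(x)\|>3\delta\qquad\text{whenever }\|x\|=\delta. \tag{1}$$

Otherwise (1) fails along sequences $\delta_k\to0$, $x_k=\delta_ku_k$ and $\mu_k$. By compactness we may assume that $u_k\to u$ and that $\mu_k$ converges. Now $f_{\delta_k}\to F=\|x\|+\frac12\|x\|^2$ in $C^1$ on compact sets not containing $0$. Also $f_{\delta_k}(x_k)\to0$ and $\nabla f_{\delta_k}(x_k)\to u/\sqrt2$, which is a nonzero subgradient of $F$ at $0$. By Lemma 2 the new points have a nonzero limit, a contradiction.

Fix such a $\delta$, let $D$ be the open ball $\|x\|<\delta$, and suppose that $0$ is stable. We use an elementary form of Ważewski's principle [15]. Choose an open neighborhood $V'$ of $0$ such that all sequences started in $V'$ remain in $D$. Fix the initial memory.

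Let $A$ be the set of starting points whose iterates enter $V'$ without first leaving $D$. Let $B$ be the set of those with some iterate outside $\bar D$. Both sets are open, by continuity of finitely many steps at points other than $0$. They are disjoint by the choice of $V'$. Moreover $0\in A$, and $\partial D\subset B$ by (1).

A path from $0$ to $\partial D$ is connected, so it contains a point in neither set. The iterates of that point remain in $\bar D$, and hence in $D$ by (1). They therefore never enter $V'$.

Now let $n$ be odd and let there be no memory. Suppose that every sequence of iterates converges to $0$. Then $0$ is the only fixed point of each iterate $\Phi^k$. Let $i_k$ be the Brouwer degree of $x-\Phi^k(x)$ on a ball about $0$. It does not depend on the ball.

We first show that $i_2=1$. By compactness there is a $K$ such that each point of $\bar D$ is carried into $D$ by one of $\Phi,\dots,\Phi^K$. Hence the compact set $C=\bigcup_{k=0}^{K}\Phi^k(\bar D)$ is mapped into itself. By compactness again, any closed ball is mapped into $C$ by all sufficiently high iterates. Taking a ball with $C$ in its interior gives $i_k=1$ for all large $k$.

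We use the following fact [16]: if $p$ is prime and a fixed point of a continuous map is isolated among the fixed points of its $p^{th}$ iterate, then its indices for the map and for that iterate are congruent modulo $p$. Applied to $\Phi^2$, it gives $i_2\equiv i_{2p}=1\pmod p$ for all large primes $p$. So $i_2=1$.

Next consider, on $D\times D$, the map

$$G(x,y)=\big(x-\Phi(y),\ y-\Phi(x)\big).$$

For $0\le s\le1$, the maps

$$\big(x-\Phi((1-s)y+s\Phi(x)),\ y-\Phi(x)\big)\qquad\text{and}\qquad\big(x-\Phi^2(x),\ y-s\Phi(x)\big)$$

vanish only at the origin. Thus $G$ has degree $i_2=1$.

On the other hand, (1) gives $\|x-\Phi(x)\|>2\delta$ on $\partial D$. Therefore

$$\big(y-\Phi(y)+s(x-y),\ \ x-\Phi(x)+s(y-x)\big)$$

does not vanish on the boundary of $D\times D$. At $s=1$ this is $G$. At $s=0$ it has degree $(-1)^ni_1^2\le0$, since exchanging $x$ and $y$ has determinant $(-1)^n$. This contradiction completes 2).

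*Part 3).* We deform the quadratic into a function with a sharp minimum and stop just after a cycle appears.

Put $f^0=\frac\lambda2\|x\|^2$, and choose $\ell>0$ such that $\|\Phi_{f^0}(x)\|<\|x\|$ for $0<\|x\|\le\ell$. For $f^0$, the trial points from $te$ are semialgebraic functions of $t$. As $t\to0$ from either side, each therefore has a limit or tends to infinity.

Let $Z$ be the finite set consisting of these limits and all points examined in two steps from $\ell e$. Choose $\rho>0$ less than the norm of every nonzero point of $Z$. In particular $\rho<\ell$. Let $\chi$ be a smooth radial function, equal to $1$ for $\|x\|\le\rho/2$ and to $0$ for $\|x\|\ge\rho$. Put

$$f^s=f^0+s\,\varepsilon\,\chi\,\sigma_\delta(\|x\|),\qquad0\le s\le1,\quad 0<\delta<\rho/8 .$$

The function $\chi\sigma_\delta(\|x\|)$ is convex on $\|x\|\le\rho/2$. Elsewhere its second derivatives are bounded independently of $\delta$. So we may fix $\varepsilon>0$ such that every $f^s$ has Hessian at least $\frac\lambda2I$.

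All these functions are radial with minimizer $0$. Because $n=1$ or the formula is isotropic, we may write $\Phi_{f^s}(te)=\phi_s(t)e$. Put $\psi_s=\phi_s\circ\phi_s$.

The function $f^s$ differs from $f^0$ only where $\delta\le\|x\|\le\rho$. By the choice of $\rho$ this has two consequences. First, $\phi_s=\phi_0$ on a neighborhood of $0$ independent of $s$. In particular $\phi_s(t)$ is jointly continuous, and for some $t_0>0$,

$$\psi_s(t)<t\qquad(0<t\le t_0,\ \ 0\le s\le1). \tag{2}$$

Second,

$$\psi_s(\ell)=\psi_0(\ell)<\ell\qquad(0\le s\le1). \tag{3}$$

By (b) and connectedness, $\phi_s(t)<t$ for all $t>0$, and $\phi_s(t)>t$ for all $t<0$.

Apply Lemma 2 to $f^1$ at the points $\pm4\delta e$ as $\delta\to0$, with $F=f^0+\varepsilon\chi\|x\|$. The values tend to $0$ and the gradients to $\pm\varepsilon e$. If $n=1$, the higher derivatives at these points equal those of $f^0$, so the lemma applies for any order.

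We may consequently fix $\delta$ so small that $\phi_1(4\delta)<-4\delta$ and $\phi_1(-4\delta)>4\delta$. As in Part 1), there is then a $t\in(0,4\delta)$ with $\psi_1(t)>t$.

Let $s^*$ be the infimum of those $s$ for which $\psi_s(t)>t$ at some $t\in[0,\ell]$. There is no such $t$ for $s=0$, so by continuity

$$\psi_{s^*}(t)\le t\qquad(0\le t\le\ell). \tag{4}$$

Choose $s_k\to s^*$ and $p_k\to p$ in $[0,\ell]$ with $\psi_{s_k}(p_k)>p_k$. Then $\psi_{s^*}(p)=p$, and $0<p<\ell$ by (2) and (3). Let $[p,p']$ be the longest interval of fixed points of $\psi_{s^*}$ beginning at $p$. It may be a single point, and $p'<\ell$.

On this interval neither $t$ nor $\phi_{s^*}(t)$ is zero. Since the $Y_j$ are $C^1$, the derivative $\psi_s'(t)$ exists and is jointly continuous near $\{s^*\}\times[p,p']$. By (4) it equals $1$ on that set. Hence there is an open interval $T\supset[p,p']$ on which $\psi_s$ is increasing for all $s$ near $s^*$.

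By (4) and the choice of $p'$, there is a $q\in T$ with $q>p'$ and $\psi_{s^*}(q)<q$. For large $k$ the map $\psi_{s_k}$ is increasing on $[p_k,q]$, moves $p_k$ to the right, and moves $q$ to the left. It thus maps $[p_k,q]$ into its interior.

Fix such a $k$ and put $f=f^{s_k}$. Let $W=[p_k,q]$ if $n=1$, and otherwise let $W$ be the shell $p_k\le\|x\|\le q$. Using isotropy in the second case, we have

$$\Phi_f^2(W)\subset\operatorname{int}W,\qquad \nabla f\ne0\ \text{ on }W\cup\Phi_f(W). \tag{5}$$

These conditions persist under perturbations within $\mathcal F$ that are small in $C^r$ on compact sets. By Lemma 1(ii) they hold for a polynomial interior to $\mathcal F$ in its degree, and then for all nearby polynomials of at most that degree. For each of these, and each $x^0\in W$, the even iterates remain in the compact set $W$, which does not contain the minimizer. ∎

**Proof of Theorem 2.**

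Write $\xi=x-z$, and let a superscript $+$ denote the next value. With

$$w=\frac1{1+b^2u},\qquad t=\frac1{b(1+u)},$$

step 3 reads

$$\xi^+=w(\xi-d)+(1-w)(\xi-tg). \tag{6}$$

We first find a ball about $z$ that captures the iteration for every $b\ge1$. Choose $0<\omega\le1\le L$ with $\omega I\le H\le LI$ near $z$. As $x\to z$ we have $u\to0$ and $Q\to H(z)$, so that

$$d=\xi+o(\|\xi\|). \tag{7}$$

Choose $\eta>0$ so that for $0<\|\xi\|\le\eta$ the bounds on $H$ hold and

$$L^2(1+L)u\le\tfrac14,\qquad\|\xi-d\|\le\tfrac14\|\xi\| .$$

In this ball $u\le1$ and $g=\bar H\xi$, where $\bar H$ is symmetric with eigenvalues in $[\omega,L]$.

If $b\ge L$, then $1/(2b)\le t\le1/L$, and so $\|\xi-tg\|\le(1-\frac{\omega}{2b})\|\xi\|$. If $b<L$, then $1-w\le L^2u$ and $\|\xi-tg\|\le(1+L)\|\xi\|$, and (6) gives $\|\xi^+\|\le\frac12\|\xi\|$. In both cases

$$\|\xi^+\|\le\Big(1-\frac\omega{2b}\Big)\|\xi\| . \tag{8}$$

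Thus the ball is never left. Inside it,

$$b^+-b\le\frac{L^2\|\xi\|^2}{b}\le\frac{2L^2}{\omega}\big(\|\xi\|^2-\|\xi^+\|^2\big).$$

Summing shows that $\{b_k\}$ is bounded, and (8) then gives $x^k\to z$. Consequently $1-w=O(\|\xi\|^2)$, and (6) and (7) give $\xi^+=o(\|\xi\|)$. If $H$ is Lipschitz near $z$, the error in (7) is $O(\|\xi\|^2)$, and the convergence is quadratic.

It remains to show that the ball is entered. Suppose that $\|x^k-z\|>\eta$ for all $k$. By convexity there is a $c>0$ such that outside the ball

$$[g,\xi]\ge f(x)-f(z)\ge c\|\xi\| .$$

In particular $u\ge c^2$. Since $(b^+)^2\ge b^2+2v$, we have $b_k\to\infty$. Since $b^+\le b+1$, we have $\sum1/b_k=\infty$.

The singular values of $(Q^TQ+uI)^{-1}Q^T$ are at most $1/(2\sqrt u)$, so $\|d\|\le\frac12$. Put $\alpha=(1-w)t$. Then $\xi^+=\xi-\alpha g-wd$, and

$$\|\xi^+\|\le\|\xi\|-\alpha c+\frac{\alpha^2u}{2\eta}+\frac w2 .$$

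Here $\alpha^2u\le t/b$ and $w\le(1+c^{-2})\,t/b$. Also $\alpha\ge t/2$ once $b\ge1/c$. Hence $\|\xi^+\|\le\|\xi\|-ct/4$ for all large $k$.

The iterates, and with them the numbers $u$, are therefore bounded. But then the numbers $t=1/(b(1+u))$ have a divergent sum, which is impossible. ∎

**Remarks.**

1. Theorem 1 concerns one formula applied to the whole class. If bounds on the Hessian are supplied, a gradient step of suitable fixed length converges. If the number of evaluations is unrestricted, steepest descent with exact line minimization is continuous, memoryless and convergent.

2. Compactness of the memory cannot be omitted from Theorem 1(2). The algorithm of Theorem 2 has memory $[1,\infty)$, and (8) shows stability. As written it might leave $x$ unchanged in a step, but one more gradient makes it a proper formula. Put $\kappa=[g,\nabla f(x+ug)-g]/u$, which is positive for $f\in\mathcal F$, and add $(\kappa-[g,Qg])gg^T/u^2$ to $Q$. The new matrix satisfies $[g,Qg]>0$, so $d$ cannot be a negative multiple of $g$. It still tends to $H(z)$, and the proof is unchanged.

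3. For descent methods no continuity is needed. Run any deterministic rule with boundedly many evaluations at a corner where $p$ minimizes $F$. If its result $y$ differs from $p$, include $y$ among the points of Lemma 1(i). We obtain $f\in\mathcal F$ with $f(y)>f(p)$. Thus a search that guarantees strict descent, such as the one in [1], cannot have bounded length.

4. Without descent, some regularity is needed, since a discontinuous rule can store a step length in the digits of $x$. Let $n=1$. At an integer, move one unit downhill unless this passes $z$, and in that case move half a unit. At an odd multiple of $2^{-k}$ with $k\ge1$ and $|x-z|<2^{-k}$, move $2^{-k-1}$ downhill. At any other point, go to the integer part. Two values of $f'$ decide each step, and every sequence converges.

5. Several cases remain undecided. They include nonmonotone programs with finitely many comparisons, and formulas in several variables that are not cyclic and are either improper or of higher order. We also do not know whether the alternative of instability in Theorem 1(2) can be removed when $n$ is even.

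## Examples

The following cases can be checked by hand. Let $F=\|x\|+\frac12\|x\|^2$, the limit of the functions $f_\delta$.

Consider the gradient method whose step length is found by one secant step:

$$\Phi_f(x)=x-\frac{[g,g]}{[g,\ g-\nabla f(x-g)]}\,g,\qquad g=\nabla f(x).$$

This formula is rational, proper and isotropic, and it minimizes $\frac12\|x\|^2$ in one step. For $n=1$ it is Steffensen's method, which converges quadratically near the minimizer. On $F$, a point of norm $t\in(0,1)$ goes to a point of norm $(1-t)/(3+t)$. This map carries $[\frac1{10},\frac12]$ onto $[\frac17,\frac9{31}]$. Hence, in every dimension and for all small $\delta$, the iterates for $f_\delta$ never leave the shell $\frac1{10}\le\|x\|\le\frac12$ once they are in it.

The regularized Newton step $x-(H+c\sqrt{\|g\|}\,I)^{-1}g$ converges globally when $c$ is large enough relative to the Lipschitz constant of $H$ [17]. Take $c=1$ and $n=1$. On $F$, for $t=|x|\in[\frac1{10},\frac12]$, the new distance from the minimizer is

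$$\frac{1+t}{1+\sqrt{1+t}}-t .$$

This decreases from about $0.437$ to about $0.174$, so the same set traps the iterates for small $\delta$. By Theorem 1(1), replacing $c$ by a positive continuous function of finitely many derivatives at $x$ cannot give convergence throughout $\mathcal F$. The algorithm of Theorem 2 converges quadratically on every $f_\delta$, from every starting point.
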